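# A Minimal-Increment Forward/Reverse Auction Within a Logarithmic Factor of the Best Bidding Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forward/reverse auction for the assignment problem must repeatedly decide which person or object bids next. We ask how close a rule for this decision can come to the best order of bids chosen with hindsight. We consider feasible problems, a fixed $\epsilon$, and an auction with minimal increments and fixed tie-breaking priorities, in which every offer counts as one iteration. For this auction we give a deterministic rule that needs at most $8(6+\log_2 k)$ times the least possible number of iterations, where $k$ is the number of persons and objects entitled to bid at the start. The rule gives each person and each object its own threshold, and doubles the length of successive cycles. We also show that a deterministic rule that observes only the course of the auction must sometimes lose a factor of order $\sqrt{\log k/\log\log k}$.

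**Keywords:** Assignment, auction algorithm, reverse auction, competitive analysis.

## 1. Introduction

In the asymmetric assignment problem, each of $m$ persons must receive a different one of $n\ge m$ objects, with the largest possible total benefit. Auction algorithms [4] solve it by letting unassigned persons raise the prices of objects. In a reverse auction [6], unassigned objects lower their own prices to attract persons. Bertsekas and Castañon [5] interleave the two kinds of bids, and use a common threshold $\lambda$ to decide which objects may bid. Their method can start from arbitrary prices, and their experiments show that frequent changes of direction can greatly shorten price wars.

The rule of [5] leaves the forward direction only after the assignment has grown. This ensures termination, but not that the right side is bidding: a price war may be long for the persons and short for the objects. It is therefore natural to ask *how many more bids a rule needs than the best order of bids for the same problem and the same start.*

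With the maximal bids of [5], luck alone can cost a factor $m/2$ (Section 4.1). We therefore fix $\epsilon$, make the bids minimal, break ties by fixed priorities, and count every offer, accepted or not. Let $D$ be the number of iterations in the best order, and let $k$ be the number of persons and objects that may bid initially. For feasible problems we prove the following.

1. $D$ is the total concession needed to reach the nearest equilibrium. With hindsight, one change of direction suffices to attain it (Proposition 5).
2. A simple deterministic rule needs at most $8(6+\log_2k)D$ iterations and $4+\log_2D$ changes of direction (Proposition 7). These bounds do not otherwise depend on the size of the problem or on the benefits.
3. Among deterministic rules that observe only the course of the auction, a constant ratio requires $\Omega(\log m)$ changes of direction even for $k=2$. Over all $k$, no such rule has a ratio $o(\sqrt{\log k/\log\log k})$ (Propositions 9 and 10).

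The upper and lower bounds on the ratio do not match, and we leave the exact order open. We also claim no worst-case improvement over $\epsilon$-scaling. The guarantee is instance by instance, and is most useful for reoptimization, where $D$ may be much smaller than the number of arcs.

The closest result in spirit is that of Haeupler et al. [15]: bidirectional Dijkstra examines within a constant factor of the fewest possible edges, for one source and one sink in a positively weighted multigraph. Here there are many sources and sinks, and a wrong bid may have to be undone by further bids. Assadi et al. [1] prove convergence of a two-sided auction in time polynomial in the market size and $1/\epsilon$, using randomization on general trading graphs. For stable marriage, Garg and Hu [14] reach stability from any start in $O(m^2)$ moves, and find the nearest stable matching by linear programming. Warm-start bounds in terms of the error in the initial prices appear in [8], [10], and [16], and each is at least proportional to the number of arcs. We know of no earlier comparison of an auction with its own best bidding order.

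Several of our tools are borrowed. Discrete prices with tie-breaking come from Crawford and Knoer [9]. Restarted and two-sided proposal processes are studied in [7] and [11]. Proposition 4 is a counting form of a standard decomposition argument for stable matchings (see [13]). Charging unnecessary steps to necessary ones is the local ratio idea [2], doubling comes from linear search [3], and the use of cubes in Section 4.3 resembles the lower bound for convex body chasing in [12]. The step that makes doubling work with many bidders is Proposition 6, which compares the two sides at *different* times.

Section 2 describes the problem and the states of the auction. Section 3 develops the algorithm, and Section 4 gives the lower bounds.

## 2. Asymmetric assignment problems

Let $\mathcal A$ be the set of arcs $(i,j)$ along which person $i$ may receive object $j$, with benefit $a_{ij}$. Persons and objects are both called *agents*, and agent $v$ has $d_v\ge1$ arcs. An assignment is *feasible* if it covers every person, and we assume that one exists. We fix $\epsilon>0$ and a price floor $\lambda$, and assume that $\lambda$ and all benefits are multiples of $\epsilon$. For integer benefits one may take $\epsilon=1/(m+1)$.

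DEFINITION 1. *An assignment $S$, profits $\pi$, and prices $p$ satisfy $\epsilon$-complementary slackness ($\epsilon$-CS) if*

$$\pi_i+p_j\ge a_{ij}-\epsilon\quad\text{for all }(i,j)\in\mathcal A,\tag{1a}$$

$$\pi_i+p_j=a_{ij}\quad\text{for all }(i,j)\in S,\tag{1b}$$

*and no unassigned object has a higher price than an assigned one.*

The following result is from [6]; see also [5, Proposition 1].

PROPOSITION 1. *A feasible assignment satisfying $\epsilon$-CS is within $m\epsilon$ of optimal. It is optimal if the benefits are integer and $\epsilon<1/m$.*

A *contract* $c=(i,j,q)$ consists of an arc and a price $q$ that is a multiple of $\epsilon$. Its *payoff* is $a_{ij}-q$ to $i$ and $q$ to $j$. Each agent $v$ numbers its arcs $0,\dots,d_v-1$, and gives each of its contracts the *rank*

$$\rho_v(c)=d_v\cdot\frac{\text{payoff of }c\text{ to }v}{\epsilon}+(\text{number of the arc of }c).$$

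Thus $\rho_v$ is a bijection from the contracts of $v$ to the integers.

A *state* $x$ gives each agent an integer *level* $x_v$. Agent $v$ *accepts* $c$ if $\rho_v(c)\ge x_v$, and $S(x)$ is the set of contracts accepted by both parties. The profit or price of $v$ is $\epsilon\lfloor x_v/d_v\rfloor$. The *floor* of an object is $f_j=d_j\lambda/\epsilon$, and that of a person is $f_i=-\infty$.

DEFINITION 2. *A state $x$ is consistent if $x_v\ge f_v$ for all $v$, and $\rho_v(c)=x_v$ for both parties $v$ of every $c\in S(x)$. Then $S(x)$ is an assignment. An agent is active if it is unassigned and $x_v>f_v$. An equilibrium is a consistent state with no active agent.*

PROPOSITION 2. *Every consistent state satisfies (1a) and (1b). In an equilibrium, the assignment is feasible and satisfies $\epsilon$-CS.*

*Proof.* Condition (1b) is immediate. The contract $(i,j,p_j+\epsilon)$ has rank strictly above $x_j$, so by consistency $i$ does not accept it. Hence $a_{ij}-p_j-\epsilon\le\pi_i$. In an equilibrium all persons are assigned, the unassigned objects have price $\lambda$, and no price is below $\lambda$. **Q.E.D.**

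Any starting point allowed in [5] gives a consistent state, provided its prices and profits are multiples of $\epsilon$. Give each assigned arc the highest number at both ends, and put each assigned agent at the rank of its contract. Put each unassigned agent at the lowest level at which it demands $\epsilon$ more than its given profit or price, or at its floor if that is higher. By (1a), no further contract is accepted by both parties.

## 3. A forward/reverse auction algorithm with individual thresholds

Throughout, $x^0$ is a consistent initial state with $k\ge1$ active agents.

### 3.1. Forward and reverse iterations

The *list* of $v$ consists of its contracts of rank at most $x^0_v$, together with those that have been offered to $v$ so far.

**Iteration:** Choose an active agent $v$. Let $c$ be the contract of highest rank below $x_v$ on the list of $v$, and let $u$ be the other party. Set $x_v:=\rho_v(c)$; we say that $v$ *offers* $c$. If $u$ accepts $c$, set $x_u:=\rho_u(c)$.

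The iteration is *forward* if $v$ is a person and *reverse* if $v$ is an object. Below its initial level, an agent simply goes around its arcs, conceding $\epsilon$ on each turn. Above that level, it returns only to offers it has received. In all cases the new level $\bar x_v$ satisfies

$$\bar x_v\ge\min\{x_v-1,\;x^0_v\}.\tag{2}$$

PROPOSITION 3.

(a) *Iterations preserve consistency. A contract that is missing from the list of one party is not accepted by the other.*

(b) *In a forward iteration no person's level rises and no object's level falls. Every object that is unassigned afterwards was unassigned before, at the same level. The symmetric statements hold for reverse iterations. Neither the number of active persons nor that of active objects ever increases.*

(c) *Forward iterations until all persons are assigned, followed by reverse iterations, reach an equilibrium in finitely many steps.*

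*Proof.* (a) Let $c$ be a contract between $v$ and $u$. Consistency of $x^0$ gives

$$\rho_v(c)>x^0_v\quad\Longrightarrow\quad\rho_u(c)<x^0_u.\tag{3}$$

If $c$ is missing from the list of $v$, then by (3) it is on the list of $u$, and $u$ does not accept it initially. The level of $u$ cannot fall to $\rho_u(c)$ or below unless $u$ offers $c$, which has not happened. This proves the second claim.

Consequently, when $v$ lowers its level, only the offered contract can enter $S(x)$. If it does, both levels equal its ranks, and the recipient's previous contract, if any, leaves $S(x)$. Floors are respected by (2).

(b) Only the bidder and the recipient change levels. A recipient that accepts becomes assigned and releases at most one agent, which is on the bidder's side.

(c) Suppose that the forward iterations never end, and let $I$ be the nonempty set of persons whose levels tend to $-\infty$. By (1a), the level of every object adjacent to $I$ tends to $\infty$. Eventually only persons in $I$ make offers, so all these objects are eventually held by persons in $I$, while some person in $I$ is unassigned. Thus $I$ has fewer than $|I|$ neighbors, contradicting feasibility. The reverse iterations keep all persons assigned, and they end because of the floors. **Q.E.D.**

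### 3.2. The best bidding order

Define

$$D=\min_{y\text{ an equilibrium}}\ \sum_v(x^0_v-y_v)^+,\tag{4}$$

and fix an equilibrium $y$ attaining the minimum. In a consistent state $x$, call an active agent $v$ *useful* if $x_v>y_v$, and *wasteful* otherwise. These notions are used only in the analysis.

PROPOSITION 4. *Let $x$ and $z$ be consistent states.*

(a) *Suppose that every object with $x_j<z_j$ is assigned under $z$. Let $B$ be the set of objects that are unassigned under $x$, are assigned under $z$, and have $x_j\le z_j$. Let $G$ be the set of persons that are unassigned under $x$ and have $x_i>z_i$. Then $|B|\le|G|$. The same holds with persons and objects interchanged.*

(b) *In $x$, the wasteful agents on either side are at most as many as the useful agents on the other side.*

*Proof.* (a) Let $I$ be the set of persons with $x_i>z_i$, and let $J$ be the set of objects that are assigned under $x$ and have $x_j<z_j$.

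Each $j\in B\cup J$ has a contract $c\in S(z)$, with some person $i$. Under $x$, object $j$ accepts $c$, but $c\notin S(x)$. Hence $z_i=\rho_i(c)<x_i$, and $i\in I$. This gives $|B|+|J|\le|I|$.

Each $i\in I\setminus G$ has a contract $c\in S(x)$, with some object $j$. Since $\rho_i(c)>z_i$, consistency of $z$ gives $x_j=\rho_j(c)<z_j$, and $j\in J$. This gives $|I|-|G|\le|J|$. Add the two inequalities. The argument is symmetric in the two sides.

(b) Take $z=y$. Every agent with $y_v>f_v$ is assigned under $y$. So the hypothesis of (a) holds for both sides, $B$ contains the wasteful agents of one side, and $G$ consists of the useful agents of the other. **Q.E.D.**

PROPOSITION 5. *The least number of iterations leading from $x^0$ to an equilibrium is $D$. It is attained by an order in which all forward iterations precede all reverse iterations.*

*Proof.* By (2), an iteration increases $\sum_v(x^0_v-x_v)^+$ by at most one, so every order needs at least $D$ iterations.

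Now let only useful agents bid. We claim that $x_v\le\max\{x^0_v,y_v\}$ always holds. If so, a useful bidder has $y_v<x_v\le x^0_v$. It lowers its level by exactly one, and offers a contract with $\rho_v(c)\ge y_v$. Consistency of $y$ gives $\rho_u(c)\le y_u$, so the recipient is not raised above $y_u$. This proves the claim inductively, and shows that each iteration reduces $\sum_v(x_v-y_v)^+$ by one. There are therefore at most $D$ iterations.

Let useful persons bid as long as there are any, and then useful objects. By Proposition 3(b), the second part creates no useful person. At the end no agent is useful, and by Proposition 4(b) none is wasteful. **Q.E.D.**

### 3.3. Combined forward/reverse algorithm

The algorithm gives every agent an integer threshold $\lambda_v$, initially $x^0_v$. It works in stages, and between stages it maintains

$$x_v\ge\lambda_v\ge f_v\ \text{ for all }v,\qquad x_v=\lambda_v\ \text{ for all unassigned }v.\tag{5}$$

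**Forward stage:** Reduce by one the threshold of every active person. Then, while some unassigned person has $x_i>\lambda_i$, execute an iteration for any such person.

**Reverse stage:** Do the same for the objects.

By (2) and Proposition 3(b), each stage is finite and restores (5). Let $\gamma\ge2$ be an integer. The basic choice is $\gamma=2$.

**Combined forward/reverse algorithm:** For $r=1,2,\dots$, execute *cycle* $r$, which consists of $\gamma^{r-1}$ stages. They are forward stages if $r$ is odd, and reverse stages if $r$ is even. Stop when no agent is active.

A stage with no active agent on its side does nothing, and is skipped in the computation. Call a threshold reduction useful or wasteful according to the status of its agent at the start of the stage.

PROPOSITION 6. *The number of wasteful reductions in a stage is at most the number of useful reductions in any earlier stage of the opposite direction.*

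*Proof.* Suppose that the earlier stage is forward; the other case is symmetric. Let $x,\lambda_v$ and $x',\lambda'_v$ be the states and thresholds at the starts of the earlier and the later stage. Then $\lambda'_v\le\lambda_v$ for all $v$.

We construct an auxiliary state. Starting from $x$, give the objects their later thresholds $\lambda'_j$, and execute reverse iterations until every unassigned object is at its threshold. The resulting state $z$ satisfies (5) with thresholds $\lambda_i$ for persons and $\lambda'_j$ for objects. By Proposition 3(b),

$$\text{every useful person of }z\text{ is a useful person of }x.\tag{6}$$

Apply Proposition 4(a) to the pair $x',z$. Its hypothesis holds, because $x'_j<z_j$ implies $z_j>\lambda'_j$, so that $j$ is assigned under $z$. The set $G$ is empty, because a person unassigned under $x'$ has $x'_i=\lambda'_i\le\lambda_i\le z_i$. Hence $B$ is empty.

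An object unassigned under $x'$ has $x'_j=\lambda'_j\le z_j$. Since $B$ is empty, it is also unassigned under $z$, and so has the same level there. Thus

$$\text{every wasteful object of }x'\text{ is a wasteful object of }z.\tag{7}$$

Combine (6) and (7) with Proposition 4(b), applied to $z$. **Q.E.D.**

The next proposition is our main result.

PROPOSITION 7. *For a feasible problem and any consistent initial state, the combined algorithm reaches an equilibrium after at most*

$$2(\gamma+2)\bigl(5+\log_\gamma(2k)\bigr)\,D$$

*iterations, and changes direction at most $4+\log_\gamma D$ times. For $\gamma=2$, it uses at most $8(6+\log_2k)$ times as many iterations as the best order.*

*Proof.* We first count threshold reductions. Let $U_r$ and $V_r$ be the numbers of useful and wasteful reductions in cycle $r$. A useful reduction lowers $\lambda_v$ from a value in $(y_v,x^0_v]$, and thresholds never rise, so $\sum_rU_r\le D$.

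Cycle $r$ has $\gamma$ times as many stages as cycle $r-1$, so Proposition 6 gives $V_r\le\gamma U_{r-1}$ for $r\ge2$. By Proposition 4(b), $V_1$ is at most the number of useful objects of $x^0$, which is at most $D$. The total number of reductions is therefore at most

$$N=(\gamma+2)D.$$

In particular, the algorithm terminates.

Let $R$ be the last cycle with a reduction. If $R\ge3$, then by Proposition 3(b) every stage of cycle $R-2$ had a reduction. So in all cases

$$\gamma^{R-3}\le N\le\gamma^2D,\tag{8}$$

which bounds the number of changes of direction.

Next we count iterations. Let $N_r$ be the number of reductions in cycles $1,\dots,r$, and consider cycle $r$, say a forward cycle. The persons' levels only fall during the cycle, so no person repeats an offer. An offer of $c$ by $i$ to $j$ is of one of three types.

- If $\rho_i(c)<x^0_i$, then $\lambda_i\le\rho_i(c)<x^0_i$. These offers correspond to distinct reductions of persons' thresholds.
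- If $\rho_i(c)>x^0_i$, then $j$ offered $c$ earlier, and $\lambda_j\le\rho_j(c)<x^0_j$ by (3). These offers correspond to distinct reductions of objects' thresholds.
- If $\rho_i(c)=x^0_i$, then $i$ has been above its initial level, so it has accepted a contract of rank above $x^0_i$. By (3), these offers also correspond to distinct reductions of objects' thresholds.

Hence cycle $r$ has at most $2N_r$ iterations.

A stage has at most $k$ reductions, so $N_r\le\min\{N,\,2k\gamma^{r-1}\}$. The cycles with $2k\gamma^{r-1}\le N$ contribute at most $2N$ to $\sum_rN_r$. By (8), the remaining cycles satisfy $N/(2k)<\gamma^{r-1}\le\gamma^2N$, so there are at most $3+\log_\gamma(2k)$ of them. Altogether

$$2\sum_{r\le R}N_r\le2N\bigl(5+\log_\gamma(2k)\bigr).$$

The last assertion follows from Proposition 5. **Q.E.D.**

To implement the algorithm, each agent keeps in a balanced search tree the contracts above its initial level that have been offered to it. There are at most $N$ of these in total. Thresholds need be stored only for agents that have been touched. Given the active agents and random access to the problem and to $x^0$, the running time for $\gamma=2$ is thus $O(D\log(2k)\log(2D))$.

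### 3.4. Dependence on the initial prices

The quantity $D$ can also be bounded through the usual dual problem. Let $w^0_v$ be the profit or price of $v$ in $x^0$. Let $S^*$ be a feasible assignment, and let $w^*$ be a vector of multiples of $\epsilon$ satisfying exact complementary slackness with it. That is, $w^*_i+w^*_j\ge a_{ij}$ with equality on $S^*$, and $w^*_j\ge\lambda$ with equality for the objects not assigned under $S^*$.

PROPOSITION 8. *For any such $w^*$,*

$$D\le\frac1\epsilon\sum_vd_v\,(w^0_v-w^*_v)^++2(m+1)|\mathcal A|.$$

*Proof.* The state with levels $d_i(w^*_i/\epsilon+1)$ for persons and $d_jw^*_j/\epsilon$ for objects is consistent. Take it as the initial state in Proposition 3(c). Let $S$ be the current assignment, and let $\delta_v$ be the current profit or price of $v$ minus $w^*_v$. Then $\delta_i+\delta_j\ge-\epsilon$ on $S^*$, and $\delta_i+\delta_j\le0$ on $S$.

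From a bidder $v$, follow the path that alternates between $S^*$ and $S$. In the forward part it ends at an object that has never been assigned, where $\delta=0$. In the reverse part it ends at an object unassigned under $S^*$, possibly $v$ itself, where $\delta\ge0$. The path has at most $m$ arcs of $S^*$, so $\delta_v\ge-m\epsilon$.

By (2), every level of the resulting equilibrium is at least $d_v(w^*_v/\epsilon-m)-1$. Since $x^0_v\le d_v(w^0_v/\epsilon+1)-1$, the result follows from (4). **Q.E.D.**

For comparison, the bound of [8] for unscaled $\epsilon$-relaxation is $O(|\mathcal A|(n+\|w^0-w^*\|_\infty/\epsilon))$. At the cost of logarithmic factors, Propositions 7 and 8 replace the largest error by a degree-weighted average error.

The gain over the unscaled method of [5] can be of order $m$, even when that method uses maximal bids. Take $\epsilon=1$ and two complete bipartite groups with zero benefits. The first has $M+1$ persons and $M\ge2$ objects, and the second has two persons and three objects. Join a person $i_0$ of the first to an object $j_0$ of the second by an arc of benefit $-H$, where $H\ge1$. Start with zero prices and profits, with only $i_0$ and $j_0$ unassigned, and with $\lambda=-H-4$.

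The first forward cycle of [5] lasts until all $M$ prices in the first group reach $H$. These prices stay within 1 of each other and rise by at most 2 per bid, so it takes at least $MH/2$ bids. On the other hand, reverse iterations alone reach an equilibrium by lowering three prices by $H+O(1)$. Hence $D=O(H)$ and $k=2$, and the new algorithm needs $O(H)$ iterations for every $M$.

## 4. Lower bounds for online rules

An *online rule* chooses the next bidder without reading the problem data. It is told the set of active agents and, after each iteration, the changes in the levels and the pairs formed or broken. The algorithm of Section 3.3 is such a rule.

The examples in Sections 4.2 and 4.3 have $m=n$. To obtain $m<n$, add a separate person with two objects, already in equilibrium.

### 4.1. Maximal bids

We first explain why the iterations of [5] were modified. Recall that there a person bids for its best object, and raises the price by $\epsilon$ plus the margin over its second best.

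Let $\lambda$ and all prices be zero. Two unassigned persons $i$ and $i'$ have benefit 1 for the same unassigned object, and all other benefits are zero. The only alternative of $i$ is another unassigned object. The only alternative of $i'$ begins an alternating path through the other $m-2$ persons, ending at an unassigned object.

No reverse bid is possible. Whoever bids first keeps the common object, so the auction takes 2 bids if $i'$ goes first and $m$ bids otherwise. An online rule cannot tell the two persons apart, and so may lose a factor $m/2$.

### 4.2. The number of changes of direction

Arrange $m\ge2$ persons and $m$ objects alternately on a ring, with zero benefits, $\epsilon=1$, and $\lambda=0$. Every agent gives the number 0 to its right arc and 1 to its left arc. One person and one object are unassigned, at level 1. The other agents are paired with neighbors at price 0.

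In each iteration, the bidder offers its right neighbor the contract at price 0. The neighbor accepts, and its former partner is left unassigned at level 1. So the two vacancies chase each other around the ring.

Let $\ell$ be the number of forward iterations that would end the auction. The corresponding number of reverse iterations is $\ell'=m+1-\ell$. A forward iteration lowers $\ell$ by one and a reverse iteration raises it by one, so $D=\min\{\ell,\ell'\}$. For $\ell=m$, the switching rule of [5] takes $m$ iterations, although $D=1$.

PROPOSITION 9. *Suppose that a deterministic online rule changes direction at most $r$ times on each of these rings, and let $g=\lfloor(m/2)^{1/(r+1)}\rfloor$. Then on one of them it needs at least $gD$ iterations.*

*Proof.* We may assume $g\ge2$. Name each agent by its position relative to the nearest initial vacancy on its left. Until the rule has made $\ell$ forward or $\ell'$ reverse iterations, it has not terminated, and its observations do not depend on $\ell$.

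Consider its run for $\ell=\lceil m/2\rceil$. Among the $r+1$ intervals $[g^h,g^{h+1})$ of iteration numbers, $h=0,\dots,r$, one contains no change of direction. Say that its iterations are all forward. Then fewer than $g^h$ of the first $g^{h+1}-1$ iterations are reverse.

On the ring with $\ell'=g^h$ we have $\ell>m/2\ge g^{h+1}$. There the rule makes the same first $g^{h+1}-1$ iterations without terminating, while $D=g^h$. The other case is symmetric. **Q.E.D.**

Thus a constant ratio requires $\Omega(\log m)$ changes of direction. Proposition 7 attains this order on the rings. More generally, for $r\ge5$, the choice $\gamma=\lceil m^{1/(r-4)}\rceil$ gives a ratio $O(\gamma)$ on them with at most $r$ changes.

### 4.3. No deterministic online rule has a constant ratio

PROPOSITION 10. *There is a constant $C>0$ with the following property. For every deterministic online rule and every integer $s\ge7$, there are a feasible problem and a consistent initial state, with $2^s\le k\le s^{6s}$, on which the rule needs at least $C\sqrt s\,D$ iterations. In particular, its ratio on these problems is $\Omega(\sqrt{\log k/\log\log k})$.*

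The idea is to present $s$ successive batches of constraints on the prices of large groups of agents. Long paths hide each batch until the preceding one has been worked on. The rule pays for each batch separately, whereas the price changes required by different batches largely cancel.

*Proof.* Let $\epsilon=1$, and for $t=1,\dots,s$ put

$$Z=s^22^s,\qquad K_t=s^{5(s-t)},\qquad k=(Z+2^{s-3})\sum_tK_t,$$

$$W=skK_1,\qquad \ell_t=\frac{W^2}{s^2K_t},\qquad b=\frac{ZW^2}{128}.$$

We run the rule for $s$ rounds of $b$ iterations, and specify the problem as we go, in a way that never alters earlier iterations. We take $\lambda$ so low that floors play no role. During the rounds we use only (1a), (1b), and Proposition 3(a),(b), which do not require feasibility.

All initial levels will be nonnegative. So an offer with negative payoff to its recipient does not change the recipient's list, and it is refused if the recipient's level is still nonnegative.

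*Blocks.* There are $Z$ blocks, placed at the vertices of $s^2$ cubes $\{0,1\}^s$. A block has $W$ persons and $W$ objects, with all $W^2$ arcs present and of zero benefit. It is initially assigned at price 0 along arcs that have the highest number at both ends. Each of its agents also has $K_t$ *spare* arcs for each round $t$. Offers on a spare arc are refused until the arc is connected.

*Chains.* There are $k$ chains $v_0,v_1,v_2,\dots$, half beginning with a person and half with an object. They have zero benefits and are numbered as the ring was, with 0 on right arcs and 1 on left arcs. Agent $v_0$ is unassigned at level 1, and $v_{2h-1}$ is assigned to $v_{2h}$ at price 0. After $h$ iterations in a chain its active agent is $v_{2h}$, and we say that its *depth* is $h$. A chain is *unused* until we specify where it ends.

*Positions.* Each chain will supply at most one agent adjacent to a block, and at most $k/2$ objects are ever unassigned. So every block always has at least $W-k\ge W/2$ internally assigned pairs. The *position* $z_u$ of block $u$ is the least price among these pairs.

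By (1a) and (1b), all objects of $u$ have price at least $z_u-1$, and all its persons have profit at least $-z_u-1$. Its internally assigned objects therefore have price at most $z_u+1$. We claim:

$$\text{changing }z_u\text{ by }\Delta\text{ takes at least }\tfrac14W^2(|\Delta|-2)\text{ iterations by agents of }u.\tag{9}$$

Suppose that the position rises from $z$ to $z'$. Let $j$ be internally assigned at the first time, let $i$ be internally assigned at the second, and let $z+2\le q\le z'-1$. At the first time, $(i,j,q)$ ranks strictly above the level of $j$. So $i$ does not accept it, and by Proposition 3(a) it is on the list of $i$. At the second time $i$ accepts it, so $i$ has offered it in between. Counting these contracts gives (9). A fall is symmetric.

A block has *strayed* if $|z_u|\ge s+2$ has ever held. By (9), at most $Z/32$ blocks stray during the $sb$ iterations. Likewise, in any one round, at most $Z/32$ blocks get 3 or more away from their position at the start of that round.

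*Start of round $t$.* Each cube is *live* or *retired*, and initially all are live. We maintain the property that every unused chain now has depth less than $\ell_t$.

In each live cube, designate one of the two faces perpendicular to direction $t$ as the top. Choose it so that at least half of the edges in direction $t$ have $z_u\le z_v$, where $u$ is the top end and $v$ the bottom end.

For each edge in direction $t$ of each cube, form $K_t$ *links*. A link takes one unused chain of each kind, ends both at index $2\ell_t$, and joins the two end agents, a person $P$ and an object $Q$, by an arc of benefit $-4s-7$. If the cube is live and neither end of the edge has strayed, we also *attach* the link. This means joining $P$ to all objects of $u$, and $Q$ to all persons of $v$, by spare arcs of benefit $-2s$.

The past is unchanged. Indeed, $P$ and $Q$ have not been touched. An earlier offer on one of these spare arcs gave the bidder at least $-s-2$, and hence gave the recipient a negative payoff.

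*End of round $t$.* Call an edge in direction $t$ of a live cube *quiet* if it had $z_u\le z_v$ at the start of the round, both ends stayed within 2 of their starting positions, and neither end has strayed. At least $s^2/2$ cubes are live, so there are at least $Z/8-Z/32-Z/32=Z/16$ quiet edges. Some live cube therefore has $2^{s-4}$ of them. Select that many, and retire the cube.

For a link of a quiet edge, (1a) gives throughout the round

$$\pi_P\ge-2s-1-z_u,\qquad p_Q\ge-2s-1+z_v.$$

Since $z_u-z_v\le4$, we have $\pi_P+p_Q\ge-4s-6$, so all offers between $P$ and $Q$ were refused. Since both quantities are at least $-3s-2$, these offers gave the recipient a negative payoff.

We now *rewire* the links of the selected edges. Delete the arc $(P,Q)$. In its place, with the same benefit and the same arc numbers at $P$ and $Q$, join each of them to the first agent of an unused chain of the opposite kind. For this purpose take the $2^{s-4}K_t$ deepest unused chains of each kind, and end each at an even index beyond its active agent.

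Again the past is unchanged. These first agents have nonnegative levels, so they would have refused the same offers. Each of them has made at most one offer, and that was to its right.

For $t<s$ we have $2^{s-4}K_t\ell_{t+1}=sZW^2/16>sb$. So the chains just taken cannot all have depth $\ell_{t+1}$ or more, for either kind, and every remaining unused chain has depth less than $\ell_{t+1}$, as required.

Unused chains remain until the end of round $s$, so the rule makes at least $sb$ iterations. At that point all $k$ chains have been used. Connect each remaining spare arc to its own new assigned pair, with a benefit so low that the arc plays no role.

*An equilibrium.* Let $\eta_t(u)$ be $+1$ or $-1$ according as $u$ was on the top or the bottom face in round $t$. Put

$$z^*_u=5\sum_{t=1}^s\eta_t(u)$$

if the cube of $u$ was never retired, and

$$z^*_u=5\sum_{t<t_0}\eta_t(u)+10s\,\eta_{t_0}(u)$$

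if it was retired in round $t_0$. Assign each block along its initial pairs at price $z^*_u$, and treat the other agents as follows.

- In a link that was not rewired, assign $P$ to $Q$. If the link is attached, take $\pi_P=-2s+1-z^*_u$. Then $p_Q-z^*_v\ge-2s+2$, because $z^*_u-z^*_v\ge10$. If it is not attached, take $\pi_P=0$.
- In a rewired link, assign $P$ and $Q$ to their new neighbors, giving those neighbors payoff 1. Then $\pi_P=p_Q=-4s-8$, while $z^*_u\ge5s$ and $z^*_v\le-5s$.
- In a chain ending at $P$ or $Q$, assign $v_{2h}$ to $v_{2h+1}$, giving every even-indexed agent the payoff of the end agent. All other pairs stay as they were initially.

Every agent is now assigned. Put each at the rank of its contract. On each unassigned arc, either the two payoffs add up to more than the benefit, or they add up to exactly the benefit and one end holds an arc with a higher number. So the state is consistent. It is an equilibrium, and the problem is feasible.

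It remains to bound (4). An agent with final payoff $w$ contributes at most $d_v(|w|+1)$, and an agent whose level has not fallen contributes nothing. By the Cauchy–Schwarz inequality, and since at most $s$ cubes are retired,

$$\sum_u|z^*_u|\le5\sqrt s\,Z+s\cdot2^s\cdot10s=(5\sqrt s+10)Z.$$

A block has $2W$ agents of degree at most $2W$, so the blocks contribute $O(\sqrt s\,ZW^2)$.

Each of the $ZK_t$ chains that end at a link of round $t$ contributes $O(s(\ell_t+W))$. Since $K_t\ell_t=W^2/s^2$ and $s\sum_tK_t\le W$, these chains contribute $O(ZW^2)$ in all.

Hence $D=O(\sqrt s\,ZW^2)$, whereas the rule needs at least $sb=sZW^2/128$ iterations. **Q.E.D.**
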